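\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PL}{\mathcal L}
\newcommand{\EX}{\mathcal E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Extreme functions that cannot be made rational]{Extreme functions that cannot be made rational:\\
A universality theorem for the\\ Gomory--Johnson infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a continuous piecewise linear extreme function for the Gomory--Johnson problem, all of whose intervals are covered, is a limit of rational extreme functions with the same number of pieces. This is true for up to three slopes. With four slopes, any prescribed real algebraic number can be unavoidable. More generally, every singularity of a real algebraic set defined over~$\Q$ occurs, up to a smooth factor, in the space of extreme functions with a suitable number of pieces.
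\end{abstract}

\maketitle

\section{Introduction}

Gomory and Johnson \cite{GJ} showed in 1972 that cutting planes for all integer linear programs can be studied at once, as points of a convex set of functions. Much of what we know about the extreme points of this set takes the form of parametric families of piecewise linear functions. This note is about the parameter spaces that such families can have.

We work with a single row. Given $f\in(0,1)$, a function $\pi\colon\R\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for every finitely supported $y\colon\R\to\Z_+$ with
\[
\sum_{r\in\R} r\,y(r)\equiv f \pmod 1 .
\]
It is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the midpoint of two distinct valid functions. Extreme functions are minimal. By \cite{GJ}, a nonnegative function is minimal if and only if it vanishes on~$\Z$, is subadditive, and is \emph{symmetric}, i.e., $\pi(x)+\pi(f-x)=1$ for all~$x$. Such a function has period~$1$. All minimal functions in this note are continuous and piecewise linear, so that extreme functions and facets are the same \cite{KZfacets}. The survey \cite{survey} gives further background.

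\medbreak

The electronic compendium of K\"oppe and Zhou \cite{KZ} collects the known families of extreme functions. Their extremality proofs mostly follow one pattern: all intervals are shown to be \emph{covered}, so that perturbations are affine on them, and then a finite linear system is solved. For rational data the pattern is an algorithm \cite{BHK}, and the families are tested with it. The passage from rational to real parameters looks harmless. For example, Dey et al.~\cite{DRLM} proved \texttt{drlm\_backward\_3\_slope} extreme for rational parameters,\footnote{Names in typewriter font are those of the compendium.} and \cite[section~4]{KZ} extends this to real parameters by the standard pattern. Each function so gained is a limit of rational ones.

Is this always so? \emph{Is every covered extreme function a limit of extreme functions with rational data and the same number of pieces?} If not, a complete compendium would need families that have no rational member to test.

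We show that the answer is governed by the cross-ratios of the slopes. A covered extreme function can always be approximated over the field generated by these cross-ratios (section~\ref{s:three}). Three slopes have no cross-ratio, so the answer is yes for functions with at most three slopes.

Our main result, Theorem~\ref{thm:main}, says that extremality can impose an arbitrary polynomial equation on the cross-ratios. Given $p\in\Z[t_1,\dots,t_k]$, we construct an open set of functions with a fixed number of pieces in which the extreme functions have $k+3$ slopes and form the product of a box with a prescribed bounded part of the zero set of~$p$. No additivity relations and no combinatorial type are assumed; the equation follows from extremality alone. The proof occupies sections \ref{s:construction}--\ref{s:param}.

Consequently the answer to our question is no for four slopes, and every real algebraic number is needed. Moreover, deciding whether a polyhedron of functions contains a rational extreme function is at least as hard as Hilbert's tenth problem over~$\Q$ (section~\ref{s:consequences}).

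\medbreak

The closest earlier result is the 3-slope family \texttt{bhk\_irrational} of Basu, Hildebrand and K\"oppe \cite[section~5]{BHK}, which already shows that extremality can be lost on passing to rational parameters. Those functions have uncovered intervals, and they are extreme when two parameters are linearly independent over~$\Q$. This is a genericity condition, which singles out no particular number. For covered functions, K\"oppe and Zhou \cite{KZparam} observed that extremality proofs are valid on semialgebraic cells of the parameter space, and computed such cells. Our theorem is a converse to their observation. Complexity of another kind, an unbounded number of slopes, was found by Basu, Conforti, Di Summa and Paat \cite{BCDP}.

The statement is modeled on Perles' nonrational polytope (see \cite{Gruenbaum}) and on the universality theorems of Mn\"ev \cite{Mnev} and Richter-Gebert \cite{RG}, from which we take the idea of encoding arithmetic in incidences. Connecting prescribed parts of a graph by steep zigzags goes back to the two-slope fill-in of \cite{GJ} and its symmetric version in \cite{BHM}.

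\section{Tight triples and covered functions}
\label{s:prelim}

By a \emph{breakpoint} we mean a point where the slope changes. Let $\PL_n$ be the set of continuous piecewise linear functions $\pi$ of period~$1$ with $\pi(0)=0$ that have exactly $n$ breakpoints in $[0,1)$, one of which is~$0$. The other breakpoints and the values there are the \emph{data} of~$\pi$. They identify $\PL_n$ with an open subset of $\R^{2n-2}$. Let $\EX_n\subseteq\PL_n$ consist of the functions that are extreme for some~$f$.

A \emph{triple} is a point $(x,y,z)$, considered up to order, with $x+y+z\equiv f \pmod 1$. Put
\[
\Delta\pi(x,y,z)=\pi(x)+\pi(y)+\pi(z)-1 .
\]
The triple is \emph{tight} if $\Delta\pi=0$, and \emph{trivial} if one of its entries is $\equiv0$. A bounded subadditive function is nonnegative. Hence a continuous, periodic, symmetric function with $\pi(0)=0$ is minimal if and only if $\Delta\pi\ge0$.

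Write $s^+$ and $s^-$ for the slopes of $\pi$ to the right and to the left of~$0$. If $\pi$ is symmetric and $x$ lies in one of the two pieces at~$0$, then
\begin{equation}\label{eq:origin}
\Delta\pi(x,y,z)=
\begin{cases}
\int_y^{y+x}\bigl(s^+-\pi'(u)\bigr)\,du & \text{if } x\ge0,\\[2pt]
\int_{y+x}^{y}\bigl(\pi'(u)-s^-\bigr)\,du & \text{if } x\le0.
\end{cases}
\end{equation}
In particular, all slopes of a minimal function lie in $[s^-,s^+]$, and $0$ and $f$ are breakpoints. If the slopes are $s^-<s_0<\dots<s_k<s^+$, the \emph{cross-ratios} of $\pi$ are
\begin{equation}\label{eq:cross}
t_j=\frac{\rho_j}{\rho_0}\quad(j=1,\dots,k),\qquad\text{where}\quad \rho_j=\frac{s_j-s^-}{s^+-s_j}.
\end{equation}
They satisfy $1<t_1<\dots<t_k$. We put $t_0=1$.

A \emph{perturbation} of a minimal function $\pi$ is a continuous periodic function $\varphi$ with $\varphi(0)=0$ and $\varphi(x)+\varphi(y)+\varphi(z)=0$ for all tight triples. The following facts are standard.

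\begin{lemma}\label{lem:standard}
Let $\pi\in\PL_n$ be minimal.
\begin{enumerate}[\rm(i)]
\item If $\pi$ is not extreme, it has a nonzero perturbation.
\item If $\pi$ has a nonzero piecewise linear perturbation, it is not extreme.
\item Let $\varphi$ be a perturbation and $(x,y,z)$ a tight triple in which $x$ and $y$ are not breakpoints. If $\varphi$ is affine near~$y$, then it is affine near~$x$ with the same slope. If $z$ is not a breakpoint either, then $\varphi$ is affine near $x$, $y$, and $z$, with a common slope.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\pi=\frac12(\pi^1+\pi^2)$ with valid $\pi^1,\pi^2$, then these are minimal and continuous, and every triple that is tight for $\pi$ is tight for them \cite[Lemma~2.11]{survey}. Take $\varphi=\pi^1-\pi$.

(ii) Both $\Delta\pi$ and $\varphi(x)+\varphi(y)+\varphi(z)$ are affine on the cells of a finite polygonal subdivision of the square of pairs $(x,y)$. Checking its vertices shows that $\pi\pm\epsilon\varphi$ are minimal for small $\epsilon>0$.

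(iii) A nonnegative affine function that vanishes at an interior point of its domain is zero. So $(x+u,y-u,z)$ is tight for small $|u|$, which gives the first claim. If $z$ is not a breakpoint, all nearby triples are tight, and the Interval Lemma \cite[section~4]{survey} gives the second.
\end{proof}

Let $C_0$ be the set of entries of those tight triples that contain no breakpoint. Let $C_{m+1}$ consist of $C_m$ and all non-breakpoints $x$ for which there is a tight triple $(x,y,z)$ with $y\in C_m$. We call $\pi$ \emph{covered} if some $C_m$ contains all but finitely many points of $[0,1]$. By Lemma~\ref{lem:standard}(iii), every perturbation is then affine between consecutive omitted points.

The next lemma is how we will turn extremality into equations.

\begin{lemma}\label{lem:bump}
Let $\pi\in\EX_n$. Let $y$ be interior to a piece of slope $s\ne s^\pm$, and let $2y\not\equiv f$. Then $y$ or $f-y$ belongs to a nontrivial tight triple.
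\end{lemma}

\begin{proof}
Suppose not. Choose $r>0$ such that $\pi$ is affine on $[-r,0]$, on $[0,r]$, and on the $2r$-neighborhoods of $y$ and $f-y$, and such that these neighborhoods are disjoint from each other and from $[-r,r]$ modulo~$1$. For $0<\delta<r$ put $b(x)=\max\{0,\delta-\operatorname{dist}(x,y+\Z)\}$ and $\varphi(x)=b(x)-b(f-x)$.

Consider a nontrivial triple with one entry within $\delta$ of $y$ or $f-y$. If another entry is within $r$ of~$\Z$, then $\Delta\pi>0$ by \eqref{eq:origin}. The triples whose other two entries have distance at least $r$ from $\Z$ form a compact set. On it $\Delta\pi>0$ for $\delta=0$ by assumption, and hence also for small~$\delta$. Thus no nontrivial tight triple meets the support of~$\varphi$. Since $\varphi$ sums to zero on trivial triples, it is a perturbation, contrary to Lemma~\ref{lem:standard}(ii).
\end{proof}

\section{Rational approximation of covered 3-slope functions}
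\label{s:three}

In terms of breakpoints and values, the equations satisfied by a 3-slope family are already nonlinear; see \cite[section~8]{KZparam} for an example. They become linear in coordinates adapted to the slopes.

\begin{theorem}\label{thm:three}
Let $\pi\in\EX_n$ be covered. Let $K$ be the field generated by its cross-ratios, so that $K=\Q$ if $\pi$ has at most three slopes. Then $\pi$ is a limit of functions in $\EX_n$ with data in~$K$. If $f\in K$, they can be chosen with the same~$f$.
\end{theorem}

\begin{proof}
Let $T(u,v)=\bigl(s^+u-v,\,(v-s^-u)/\rho_0\bigr)$, where $\rho_0=1$ if there are only two slopes. The map $T$ sends $(1,s^-)$, $(1,s_j)$, and $(1,s^+)$ to positive multiples of $(1,0)$, $(1,t_j)$, and $(0,1)$.

Fix $m$ such that $C_m$ omits only finitely many points of $[0,1]$; these include the breakpoints. Cut the graph at these points and apply~$T$. Over one period this gives edges $\lambda_1v_1,\dots,\lambda_\nu v_\nu$ with $\lambda_i>0$ and nonnegative vectors $v_i\in K^2$. For a positive vector $\tilde\lambda$, let $\Gamma$ be the periodic path through $W_0=0$ with edges $W_i-W_{i-1}=\tilde\lambda_iv_i$. For $\tilde\lambda=\lambda$ we have $W_\nu=T(1,0)$ and $W_r=T(f,1)$ for some~$r$.

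For $(\tilde\lambda,\tilde f)$ near $(\lambda,f)$, define a linear map $\tilde T$ by $\tilde T(1,0)=W_\nu$ and $\tilde T(\tilde f,1)=W_r$. It is close to~$T$. Hence $\tilde T^{-1}\Gamma$ is the graph of a function $\tilde\pi\in\PL_n$ close to~$\pi$. Its data lie in $K$ if $\tilde\lambda\in K^\nu$ and $\tilde f\in K$. Its tight triples correspond to the points $X,Y,Z\in\Gamma$ with $X+Y+Z=W_r+lW_\nu$, $l\in\Z$. Consider the following statements.
\begin{enumerate}[\rm(a)]
\item $\tilde\pi$ is symmetric, i.e., $W_r-\Gamma=\Gamma$.
\item $\tilde\pi$ is subadditive, i.e., for all $X,Y\in\Gamma$ there is $\tau\ge0$ with $X+Y+\tau(1,-1)\in\Gamma$. (Here we use that $\Gamma$ is monotone in both coordinates and that $\tilde T(0,1)$ lies in the open second quadrant.)
\item The set $C_m$ of $\tilde\pi$ omits only points corresponding to the~$W_i$.
\item For three given edges of the first period and given $l\in\{0,1,2\}$: the edges contain points with $X+Y+Z=W_r+lW_\nu$.
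\end{enumerate}
By periodicity, each statement involves only boundedly many edges. It is therefore a first-order formula in $\tilde\lambda$, built from homogeneous linear inequalities with coefficients in~$K$. By Fourier--Motzkin elimination, the truth values of all these statements depend only on the signs at $\tilde\lambda$ of finitely many linear forms over~$K$. The forms that vanish at $\lambda$ define a subspace in which the $K$-points are dense. So we can let $(\tilde\lambda,\tilde f)\to(\lambda,f)$ through $K$-points, with all truth values as for~$\lambda$. The functions $\tilde\pi$ are then minimal and covered.

Suppose that infinitely many of them are not extreme. Each of these has a perturbation $\tilde\varphi$ of maximum norm~$1$, which is affine on the $\nu$ subintervals by~(c). A subsequence converges uniformly to a piecewise linear function $\varphi\ne0$. The triples described in (d) form a polytope with a fixed constraint matrix and a right-hand side linear in~$\tilde\lambda$. If it is nonempty for~$\lambda$, it is nonempty along our sequence. By Hoffman's bound \cite{Hoffman}, the distance of a point from such a nonempty polytope is at most a fixed multiple of its constraint violation. Hence every tight triple of $\pi$ is a limit of tight triples of the functions~$\tilde\pi$. So $\varphi$ is a perturbation of~$\pi$, contrary to Lemma~\ref{lem:standard}(ii).
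\end{proof}

\section{A polynomial equation encoded in a sawtooth function}
\label{s:construction}

Theorem~\ref{thm:three} leaves the cross-ratios as the only possible obstruction. We now show that this obstruction is as strong as it could be.

\begin{theorem}\label{thm:main}
Let $f_0\in(0,1)$ be rational, let $k\ge1$, and let $p\in\Z[t_1,\dots,t_k]$ be nonzero. Let $\Omega\subseteq\R^k$ be a bounded open set whose closure lies in $\{1<t_1<\dots<t_k\}$. Then there are an integer $n$, an open set $U\subseteq\PL_n$, a nonempty open box $Y$, and a homeomorphism
\[
\EX_n\cap U\longrightarrow\{\,t\in\Omega : p(t)=0\,\}\times Y,\qquad \pi\longmapsto\bigl(t(\pi),y(\pi)\bigr),
\]
with the following properties.
\begin{enumerate}[\rm(i)]
\item Each $\pi\in\EX_n\cap U$ is covered and has exactly $k+3$ slopes, and $t(\pi)$ is its vector of cross-ratios.
\item The homeomorphism and its inverse are given by rational functions with rational coefficients.
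\item One coordinate of $y(\pi)$ is the right-hand side~$f$, and its range contains~$f_0$.
\end{enumerate}
\end{theorem}

The functions in $U$ are close to a 2-slope function, the \emph{skeleton}, which we construct in this section. It mostly oscillates around~$\frac12$, but it has valleys of height $\frac13$ at certain \emph{sites}. One part of it, the \emph{comb}, is a sawtooth between $\frac13$ and~$\frac23$, and the widths of the edges of the comb will store the monomials of~$p$. The valleys at the other sites will receive short floors. These floors have to be covered, and we arrange that this is possible only if the comb evaluates $p$ to zero.

We first write the evaluation of $p$ in a form that fits a sawtooth.

\begin{lemma}\label{lem:monomials}
There are $M\ge1$, $N=4M+3$, monomials $\mu_3=1,\mu_4,\dots,\mu_N$, and labels $j(3),\dots,j(N-1)\in\{0,\dots,k\}$ as follows. Of the monomials $\mu_i$ and $\mu_{i+1}$, the one with odd index is $t_{j(i)}$ times the other, and
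\begin{equation}\label{eq:blocks}
\sum_{i=4}^{2M+3}(-1)^{i+1}\mu_i-\sum_{i=2M+4}^{4M+3}(-1)^{i+1}\mu_i=(t_1-1)\,p(t).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_4=1$. We continue in steps $(\mu_i,\mu_{i+1})\to\mu_{i+2}$, with $i$ even, of four kinds:
\begin{align*}
&\text{up:} && (u,t_ju)\to t_ju, &&\text{count:} && (u,t_1u)\to u,\\
&\text{down:} && (t_ju,t_ju)\to u, &&\text{idle:} && (u,u)\to u.
\end{align*}
Each admits labels as required. Take a closed walk of up and down steps that starts at $1$ and visits every monomial of~$p$, and traverse it twice. For a term $cu$ of $p$ with $c>0$, insert $c$ count steps at $u$ in the first traversal and $c$ idle steps in the second. For $c<0$, insert $|c|$ idle steps in the first and $|c|$ count steps in the second. Both traversals have the same number $M$ of steps. In \eqref{eq:blocks} the up and down steps cancel, idle steps contribute~$0$, and a count step contributes $(t_1-1)u$ to its sum.
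\end{proof}

\begin{example}
For $p=t^2-2$ we get $M=7$, and the pairs $(\mu_i,\mu_{i+1})$ of the two traversals are
\begin{gather*}
(1,1),\ (1,1),\ (1,t),\ (t,t^2),\ (t^2,t^3),\ (t^2,t^2),\ (t,t);\\
(1,t),\ (1,t),\ (1,t),\ (t,t^2),\ (t^2,t^2),\ (t^2,t^2),\ (t,t).
\end{gather*}
\end{example}

Until the end of section~\ref{s:param}, we stretch the horizontal axis by an integer~$q$, chosen below, and the vertical axis by~$12$. So functions have period~$q$, and the constant $1$ in the symmetry condition and in $\Delta\pi$ becomes~$12$. Cross-ratios do not change. Put $F=qf_0$.

The comb will have vertices numbered $0,\dots,N$. A \emph{span} is a pair $(a,b)$ of such numbers with $b-a$ positive and even. We define $k+2$ sets of spans, called \emph{gauges}, each with a \emph{class} in $\{0,\dots,k\}$.
\begin{itemize}
\item For $j=0,\dots,k$, gauge $j$ has class~$j$. It consists of $(0,2)$ and all $(i-1,i+1)$ with $j(i)=j$.
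\item Gauge $*$ has class~$0$. It consists of $(3,2M+3)$ and $(2M+3,4M+3)$.
\end{itemize}
The number $d_g=4(b-a)$ is the same for all spans of a gauge~$g$.

The sites are defined in Table~\ref{tab:sites} in terms of integers $\theta$, $\zeta_j$, and~$\xi_g$. We write $w(W)$ for the position of a site~$W$. With a span $(a,b)$ we associate the sites $(P,Q)=(P_b,P_a)$ if $a$ is even and $(P,Q)=(P_a,P_b)$ if $a$ is odd. In both cases $w(P)-w(Q)=d_g$. The \emph{listed triples} of a gauge $g$ of class $j$ are
\begin{equation}\label{eq:listed}
(G_g,A_j,B_g),\qquad(G'_g,A_j,B'_g),\qquad(J,G_g,P),\qquad(J,G'_g,Q),
\end{equation}
where the last two occur once for every span of~$g$. We say that these triples, and their sites other than $P$ and~$Q$, have class~$j$. The positions in each listed triple add up to~$F$.

\begin{table}[t]
\caption{The sites. Here $j$ is the class of the gauge~$g$. The nominal floors are used in section~\ref{s:extremality}.}
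\label{tab:sites}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Site & One for each & Position & Nominal floor\\
\midrule
$P_i$ & even $i\in\{0,\dots,N\}$ & $\theta+4i$ & none\\
$P_i$ & odd $i\in\{0,\dots,N\}$ & $F-\theta-4i$ & none\\
$A_j$ & class $j$ & $\zeta_j$ & $[-2,2]$\\
$G_g$ & gauge $g$ & $\xi_g$ & $[-1,3]$\\
$G'_g$ & gauge $g$ & $\xi_g+d_g$ & $[-3,1]$\\
$B_g$ & gauge $g$ & $F-\xi_g-\zeta_j$ & $[-4,2]$\\
$B'_g$ & gauge $g$ & $F-\xi_g-\zeta_j-d_g$ & $[-2,4]$\\
$J$ & gauge $g$ and span of $g$ & $F-\xi_g-w(P)$ & $[-2,2]$\\
\bottomrule
\end{tabular}
\end{table}

The \emph{marked positions} are $0$, $F$, the two \emph{centers} $F/2$ and $(F+q)/2$, the positions $w$ of the sites, and their mirror images $F-w$.

\begin{lemma}\label{lem:sites}
One can choose $q$ with $q,F\in4\Z$, and even integers $\theta,\zeta_j,\xi_g$, such that the following hold modulo~$q$.
\begin{enumerate}[\rm(i)]
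\item Any two marked positions have distance greater than $4N+10$, unless both lie in one of the following groups, or both in its mirror image: the comb positions $\theta+4i$, $0\le i\le N$; a pair $G_g,G'_g$; a pair $B_g,B'_g$; the sites $J$ of one gauge whose spans have the same parity. In the groups other than the comb, all distances are at least~$8$.
\item The positions of three sites, repetitions allowed, add up to $F$ only if the sites form a listed triple.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the positions as affine expressions in $\theta,\zeta_j,\xi_g$. We require that no nonconstant difference of two marked positions be within $4N+10$ of~$0$, and that no nonconstant sum of three site positions equal~$F$. The coefficients of these expressions are at most $3$ in absolute value. So for random even residues, each takes a given value with probability at most $6/q$. The number of forbidden events does not depend on~$q$. Hence the requirements can be met for all large $q$ with $q,F\in4\Z$.

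The difference of two marked positions is constant only within the groups in~(i) and among $0$, $F$, and the centers. For large $q$, this proves~(i).

It remains to examine the constant sums of three positions. If a site of type $A$, $B$, or $B'$ occurs, the coefficients of the $\zeta_j$ and $\xi_g$ force the sites to be $A_j$, one of $B_g,B'_g$, and one of $G_g,G'_g$. The two unlisted combinations have the sums $F\pm d_g$, which differ from $F$ for large~$q$. Three sites $P_i$ give an odd coefficient of~$\theta$. In the remaining case the sites are one of $G_g,G'_g$, a site $J$ of the same gauge, and some~$P_i$. The $P_i$ have distinct positions, so only the listed choice of $P_i$ gives the sum~$F$.
\end{proof}

We now define the skeleton~$\sigma$, a function with slopes~$\pm1$. Give it the value $0$ at~$0$, the value $4$ at the sites, $8$ at their mirror images, and $6$ at the centers. Between consecutive marked positions in $[(F-q)/2,F/2]$, let $\sigma$ go straight to height~$6$, make as many teeth $6\to7\to6$ as there is room for, and go straight to the next prescribed value. This is possible because all marked positions and prescribed values are even. By Lemma~\ref{lem:sites}(i), there is no tooth between consecutive positions of the comb or of its mirror image, and at least one tooth in every other gap. Extend $\sigma$ to $\R$ by $\sigma(x)+\sigma(F-x)=12$ and periodicity.

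We will use the following properties. The two pieces at $0$ are $[-7,0]$ and $[0,7]$. Outside of them and their translates by $q\Z$,
\begin{equation}\label{eq:skeleton}
\sigma(x)\ge4+\min\{1,\operatorname{dist}(x,\text{sites})\}.
\end{equation}
For the position $w$ of a site and $|u|\le2$ we have $\sigma(w+u)=4+|u|$. Every piece contains a unit interval on which $5\le\sigma\le7$. Finally, the \emph{apex} $(F,12)$ is the only vertex in a period that has height greater than~$8$.

\section{Extremality of the functions near the skeleton}
\label{s:extremality}

Fix $\eta=\frac1{1000}$ and a rational $\gamma\in(0,1)$ with $(t_k-1)/(t_k+1)<\gamma$ on the closure of~$\Omega$. In the list of vertices of~$\sigma$, double the vertex at each site other than the~$P_i$, and double its mirror image. Let $n$ be the length of the resulting list over one period. We match the vertices of a function $\pi\in\PL_n$ with this list in order, starting at~$0$.

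A piece of $\pi$ that corresponds to a doubled vertex is a \emph{floor} if it belongs to a site and a \emph{ceiling} if it belongs to a mirror image. The other pieces are \emph{walls}. Denote the abscissa of the apex of $\pi$ by $F+e$. Let $U_0\subseteq\PL_n$ be defined by the following conditions.
\begin{enumerate}[label=(U\arabic*)]
\item Each vertex of $\pi$ differs from the matching vertex of $\sigma$ by less than $\frac1{100}$ in each coordinate.
\item The slopes of walls have absolute value greater than~$\gamma$, and those of floors and ceilings have absolute value less than~$\gamma$.
\item We have $|e|<\eta/10$. The abscissa of the vertex at a site $P_i$ differs from $w(P_i)$ by less than $\eta/10$. At a site $W$ with nominal floor $[a,b]$, the ends of the floor differ from $w(W)+a\eta$ and $w(W)+b\eta$ by less than~$\eta/10$.
\end{enumerate}
These are strict rational linear inequalities in the data. Since $\sigma$ is $1$-Lipschitz, (U1) gives $|\pi-\sigma|<\frac1{50}$. A minimal function takes its maximum at the right-hand side, so a function in $U_0$ can be minimal only for $F+e$. Symmetry and triples refer to this right-hand side from now on.

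\begin{lemma}\label{lem:triples}
Let $\pi\in U_0$ be symmetric, with all slopes in $[s^-,s^+]$. For every triple $(x_1,x_2,x_3)$ with $\Delta\pi\le0$, one of the following holds.
\begin{enumerate}[\rm(a)]
\item Some entry lies in one of the two walls at~$0$. Then $\Delta\pi=0$, and if some entry is interior to a piece of slope other than $s^\pm$, the triple is trivial.
\item There is a listed triple $(W_1,W_2,W_3)$ such that $x_i\equiv w(W_i)+u_i$ with $|u_i|<\frac1{10}$ and $u_1+u_2+u_3=e$. In particular, $\pi(x_i)<\frac92$ for all~$i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims in (a) follow from \eqref{eq:origin}. Otherwise each $x_i$ has distance greater than $6$ from~$q\Z$, so \eqref{eq:skeleton} holds at~$x_i$. Together with $|\pi-\sigma|<\frac1{50}$, it shows that the distances of the $x_i$ from the nearest sites add up to less than~$\frac3{50}$. The positions of these sites are integers, so their sum is $F$ modulo~$q$. Now apply Lemma~\ref{lem:sites}(ii).
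\end{proof}

For a site $W$, the function $h_W(u)=\pi(w(W)+u)-4$ is convex on $[-1,1]$ by (U2). For $|s|<\gamma$ define
\[
c_W(s)=\min_{|u|\le1}\bigl(h_W(u)-su\bigr).
\]
If $W$ has a floor of slope~$s$, the minimizers are the points of the floor. Otherwise there is a unique minimizer, which is an end of the floor or, for $W=P_i$, the vertex.

\begin{proposition}\label{prop:extreme}
A function $\pi\in U_0$ is extreme if and only if the following hold.
\begin{enumerate}[label=\rm(E\arabic*)]
\item $\pi$ is symmetric, all rising walls have slope $s^+$, and all falling walls have slope~$s^-$.
\item For each $j$, all floors of class $j$ have the same slope~$s_j$.
\item For each listed triple $(W_1,W_2,W_3)$ of class $j$,
\[
c_{W_1}(s_j)+c_{W_2}(s_j)+c_{W_3}(s_j)+s_je=0 .
\]
\end{enumerate}
In this case $\pi$ is covered.
\end{proposition}

\begin{proof}
\emph{Necessity.} Let $\pi$ be extreme. Then $\pi$ is minimal, so Lemma~\ref{lem:triples} applies. Suppose that a wall has a slope other than~$s^\pm$. Choose an interior point $y$ of it with $\frac92<\pi(y)<\frac{15}2$ and $\pi(y)\ne6$. By Lemma~\ref{lem:triples}, neither $y$ nor its mirror image belongs to a nontrivial tight triple. This contradicts Lemma~\ref{lem:bump} and proves (E1).

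Next let $u_1$ be interior to the floor of a site~$W_1$, and let $s$ be the slope of this floor. The mirror image of the point is interior to a ceiling, so by Lemma~\ref{lem:triples} it belongs to no nontrivial tight triple. By Lemma~\ref{lem:bump} the point itself belongs to one. This triple is of type~(b), say $(u_1,u_2,u_3)$ at the listed triple $(W_1,W_2,W_3)$. Since $\Delta\pi\ge0$, moving $u_1$ and $u_i$ in opposite directions shows that $u_i$ is a local minimizer of $h_{W_i}(u)-su$. By convexity,
\begin{equation}\label{eq:support}
u_i\text{ minimizes }h_{W_i}(u)-su\ \ (i=1,2,3),\qquad \sum_{i=1}^3c_{W_i}(s)+se=0 .
\end{equation}

Apply this to $W_1=B_g$, which occurs only in the listed triple $(G_g,A_j,B_g)$. Suppose that the floor of one of $G_g,A_j$ has a slope different from~$s$. Then the entry at that site is the same for all~$u_1$. The entry at the other site lies in a floor of length less than $4.2\eta$, so $u_1$ is confined to an interval of that length. But the floor of $B_g$ is longer than $5.8\eta$. Hence the three floors have the same slope, and \eqref{eq:support} gives (E3) for this triple. The same argument applies to~$B'_g$.

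Now take $W_1=J$ and $u_1=-1.5\eta$. In either listed triple containing~$J$, the entry at $P$ or $Q$ is the vertex, so the entry at $G_g$ or $G'_g$ lies in $(1.3\eta,1.7\eta)$. This interval misses the floor of $G'_g$ and is interior to the floor of~$G_g$. By \eqref{eq:support}, the triple is $(J,G_g,P)$, the floors of $J$ and $G_g$ have the same slope, and (E3) holds for this triple. In the same way, $u_1=1.5\eta$ gives (E3) for $(J,G'_g,Q)$. This proves (E2) and (E3).

\smallbreak
\emph{Sufficiency.} Assume (E1)--(E3). First, for a triple of type (b) and class $j$,
\[
\Delta\pi=\sum_ih_{W_i}(u_i)\ge\sum_i\bigl(c_{W_i}(s_j)+s_ju_i\bigr)=0,
\]
with equality if each $u_i$ lies on the floor, or at the vertex, of its site. By Lemma~\ref{lem:triples}, $\pi$ is minimal.

Second, we cover all pieces. By \eqref{eq:origin}, an interior point $y$ of a rising wall belongs to the tight triple $(x,y,F+e-x-y)$ for small $x>0$. For falling walls take $x<0$. So the interiors of the walls lie in~$C_0$.

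Among the nominal floors $[-1,3]$, $[-2,2]$, $[-4,2]$ of $G_g,A_j,B_g$, each lies in the negative of the sum of the other two, with a margin of at least~$1$. In units of~$\eta$, the errors allowed by (U3) add up to less than~$0.4$. So every interior point of one of these floors forms a tight triple with interior points of the other two. The same holds for $G'_g,A_j,B'_g$.

An interior point $u\le0$ of the floor of $J$ forms a tight triple with the vertex at $P$ and a point of $(-0.2\eta,2.3\eta)$, which is interior to the floor of~$G_g$. For $u\ge0$ use $Q$ and~$G'_g$. The ceilings are reached by trivial triples. Hence $C_2$ contains all non-breakpoints, and $\pi$ is covered. By Lemma~\ref{lem:standard}(iii), a perturbation $\varphi$ is affine on each piece, with one slope $\tau^+$ on the rising walls, one slope $\tau^-$ on the falling walls, and one slope on the floors and ceilings of each class.

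Finally, we solve for these slopes. Choose $\alpha,\beta$ with $\tau^\pm=\alpha s^\pm+\beta$, and put $\psi(x)=\varphi(x)-\alpha\pi(x)-\beta x$. Then $\psi$ is constant on each wall and has some slope $\kappa_j$ on the floors and ceilings of class~$j$. Consider gauge~$j$, for which $d_j=8$. The choice $(u_1,u_2,u_3)=(0,e,0)$ is tight both at $(G_j,A_j,B_j)$ and at $(G'_j,A_j,B'_j)$. Each of $\varphi$, $\pi$, and $x$ has the same sum over these two triples. Thus
\[
\psi\bigl(w(G_j)+8\bigr)-\psi\bigl(w(G_j)\bigr)=\psi\bigl(w(B_j)\bigr)-\psi\bigl(w(B_j)-8\bigr).
\]
By Lemma~\ref{lem:sites}(i), no marked position is interior to either of these two intervals of length~$8$. The first contains parts of floors of nominal total length $(3+3)\eta$, and the second of nominal total length $(4+4)\eta$. So $\kappa_jL=\kappa_jL'$ with $L<6.2\eta$ and $L'>7.8\eta$, and therefore $\kappa_j=0$. It follows that $\varphi=\alpha\pi+\beta x$. Now $\varphi(q)=0$ gives $\beta=0$, and $\varphi(F+e)=0$ gives $\alpha=0$. By Lemma~\ref{lem:standard}(i), $\pi$ is extreme.
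\end{proof}

\section{A rational parametrization of the extreme functions}
\label{s:param}

It remains to solve (E1)--(E3). Let $\pi\in U_0$ satisfy (E1) and (E2), and define $\rho_j$ and $t_j$ from the slopes $s_j$ of the classes by \eqref{eq:cross}. Let $V_i$ be the vertex of $\pi$ near $\theta+4i$, and let $\lambda_i$ be the width of the comb edge from $V_{i-1}$ to~$V_i$. This edge rises for odd $i$ and falls for even~$i$. Put
\[
m_i=\lambda_i-\lambda_1\quad(i\text{ odd}),\qquad m_i=\rho_0(\lambda_i-\lambda_2)\quad(i\text{ even}).
\]
For a floor of class $j$, we call $c_W=c_W(s_j)=h_W(0)$ its \emph{offset}.

\begin{lemma}\label{lem:solve}
Condition {\rm(E3)} is equivalent to the equations
\begin{equation}\label{eq:solved}
m_i=m_3\,\mu_i(t)\quad(i=4,\dots,N),\qquad m_3\,(t_1-1)\,p(t)=0,
\end{equation}
together with formulas that express each offset $c_{G'_g}$, $c_{B_g}$, $c_{B'_g}$, $c_J$ as a polynomial with rational coefficients in $e$, the $s_j$, the coordinates of the~$V_i$, and the offsets $c_{A_j}$ and~$c_{G_g}$.
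\end{lemma}

\begin{proof}
Write $\ell_j(u,v)=v-s_ju$. The vertex at the site $P_i$ is $V_i$ for even $i$ and $(F+e,12)-V_i$ for odd~$i$. So for a span $(a,b)$ of either parity, the vertex at $P$ minus the vertex at $Q$ is $V_b-V_a$. For the site $J$ of this span in a gauge $g$ of class~$j$, the two equations (E3) are therefore equivalent to
\begin{equation}\label{eq:offsets}
c_J=-c_{G_g}-c_P(s_j)-s_je,\qquad c_{G'_g}=c_{G_g}+\ell_j(V_b-V_a)+s_jd_g .
\end{equation}
We take as our formulas the first of these equations for every span, the second for the first span of each gauge, and the equations (E3) that contain $B_g$ and~$B'_g$. What remains of (E3) is that $\ell_j(V_b-V_a)$ be the same for all spans of a gauge.

On a rising comb edge $\ell_j$ has the value $(s^+-s_j)\lambda_i$, and on a falling one it has the value $-(s^+-s_j)\rho_j\lambda_i$. If $i'$ is the odd and $i''$ the even one of $i,i+1$, then
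\[
\ell_j(V_{i+1}-V_{i-1})-\ell_j(V_2-V_0)=(s^+-s_j)\,(m_{i'}-t_jm_{i''}).
\]
By Lemma~\ref{lem:monomials}, the conditions for the gauges $0,\dots,k$ thus say that $m_i=m_3\mu_i(t)$ for all $i\ge3$. Now sum the displayed identity for $j=0$ over the $M$ consecutive pairs of edges in each span of gauge~$*$. By \eqref{eq:blocks}, the values of $\ell_0$ on the two spans differ by $(s^+-s_0)\,m_3(t_1-1)p(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the graph of $\pi\in U_0$ over the interval $[(F+e-q)/2,(F+e)/2]$. Remove the floors and ceilings, and cut at the origin and at the vertices of the comb or of its mirror image, whichever lies in this interval. We obtain one path of walls for each gap between consecutive marked positions. Apart from the comb edges, each of these paths has at least two pieces, because the skeleton has a tooth there. We call these paths \emph{runs}.

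Define $\Psi(\pi)=(t,y)$ on $U_0$ as follows. The vector $t$ is given by \eqref{eq:cross}, where $s_j$ is the slope of the floor of~$A_j$. The vector $y$ consists of
\begin{enumerate}[\rm(a)]
\item the right-hand side $(F+e)/q$ and the slopes $s^+$, $s^-$, $s_0$;
\item the coordinates of $V_0$ and the widths $\lambda_1,\lambda_2,\lambda_3$;
\item the abscissae of the ends of all floors, and the offsets $c_{A_j}$ and $c_{G_g}$;
\item for each run, the widths of all its pieces except the last two.
\end{enumerate}
These are rational functions of the data, defined over~$\Q$, whose denominators do not vanish on~$U_0$.

Conversely, we build a symmetric function $\Phi(t,y)$ from $(t,y)$. Its slopes are $s^\pm$ and $s_j=(s^-+t_j\rho_0s^+)/(1+t_j\rho_0)$. The equations $m_i=m_3\mu_i(t)$ determine the comb. The formulas of Lemma~\ref{lem:solve} determine the remaining offsets, hence all floors, and symmetry gives the mirror images. The ends of all runs are now known, since a symmetric function has the value $6$ at both ends of the interval above. In each run, the last two pieces have the distinct slopes $s^+$ and~$s^-$, so their widths are determined uniquely. Symmetry and periodicity give the rest of the graph. All vertices of $\Phi(t,y)$ are rational functions of $(t,y)$ over~$\Q$.

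We must check that the result lies in~$U_0$. Let $y^0$ be the vector with $e=0$, $s^\pm=\pm1$, $s_0=0$, $V_0=(\theta,4)$, $\lambda_1=\lambda_2=\lambda_3=4$, the nominal floor ends, zero offsets, and the widths of the skeleton in~(d). Let $t\in\overline\Omega$. Then $s_j=(t_j-1)/(t_j+1)\in[0,\gamma)$. As $m_3=0$, the comb is that of the skeleton, and all offsets vanish by \eqref{eq:offsets} and (E3).

The ends of the floors and ceilings therefore differ from the vertices of $\sigma$ by at most $4\eta$ in each coordinate. The inner vertices of a run, except for the last, are displaced by the same vector as its starting point. The last inner vertex is the intersection of two lines of slopes $\pm1$ whose intercepts have moved by at most~$8\eta$. So it moves by at most $8\eta<\frac1{100}$ in each coordinate. Hence $\Phi(t,y^0)\in U_0$.

Since $\overline\Omega$ is compact and $U_0$ is open, $y^0$ has a neighborhood $Y_0$ with $\Phi(\overline\Omega\times Y_0)\subseteq U_0$. Choose a nonempty open box $Y\subseteq Y_0$ on which $\lambda_3>\lambda_1$ and in which the range of the right-hand side contains~$f_0$. Put
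\[
U=\{\,\pi\in U_0 : \Psi(\pi)\in\Omega\times Y\,\}.
\]
This set is open, and $\Psi\circ\Phi$ is the identity on $\Omega\times Y$. On $\Omega\times Y$ we have $m_3(t_1-1)>0$, so the last equation of \eqref{eq:solved} reads $p(t)=0$.

If $\pi\in U$ is extreme, then Proposition~\ref{prop:extreme} and Lemma~\ref{lem:solve} show that $\pi=\Phi(\Psi(\pi))$ and $p(t)=0$. If $(t,y)\in\Omega\times Y$ and $p(t)=0$, they show that $\Phi(t,y)$ is extreme and covered. Finally, $1<t_1<\dots<t_k$ gives $s^-<s_0<\dots<s_k<s^+$, so there are exactly $k+3$ slopes and $t$ is the vector of cross-ratios.
\end{proof}

\section{Failure of rational approximation for four or more slopes}
\label{s:consequences}

We return to the question of the introduction. The first corollary shows that the number three in Theorem~\ref{thm:three} is best possible.

\begin{corollary}\label{cor:algebraic}
Let $\alpha$ be a real algebraic number and let $f_0\in(0,1)$ be rational. There are a covered $4$-slope function $\pi\in\EX_n$ with right-hand side $f_0$ and data in $\Q(\alpha)$, and a number $\epsilon>0$, with the following property. If $\tilde\pi$ is a continuous piecewise linear extreme function, for any right-hand side, with at most $n$ pieces and $\|\tilde\pi-\pi\|_\infty<\epsilon$, then $\alpha$ lies in the field generated by the breakpoints of~$\tilde\pi$.
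\end{corollary}

\begin{proof}
After adding an integer we may assume $\alpha>1$. Apply Theorem~\ref{thm:main} with $k=1$, a nonzero integer polynomial $p$ vanishing at~$\alpha$, and a small interval $\Omega\ni\alpha$ that contains no other root. Let $\pi$ correspond to $(\alpha,y)$, where $y\in Y$ is rational with right-hand side~$f_0$.

The function $\pi$ is not affine on any neighborhood of a breakpoint. So for small~$\epsilon$, the function $\tilde\pi$ has a breakpoint near each of the $n$ breakpoints of~$\pi$, and consequently no others. Thus $\tilde\pi\in\EX_n\cap U$, and its cross-ratio is~$\alpha$.

It remains to see that the values of $\tilde\pi$ at its breakpoints lie in the field $L$ generated by the breakpoints. Subdivide the set of triples along the lines on which one entry is a breakpoint. The vertices of this subdivision have coordinates in~$L$. The equations $\tilde\pi(0)=0$ and $\Delta\tilde\pi=0$ at the tight vertices form a linear system over $L$ for the values. A solution of the homogeneous system is a piecewise linear perturbation, hence zero. So the system has a unique solution, which lies in~$L$.
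\end{proof}

\begin{corollary}
For a subfield $K\subseteq\R$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item For every $n$, each covered function in $\EX_n$ is a limit of functions in $\EX_n$ with data in~$K$.
\item $K$ contains all real algebraic numbers.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:algebraic} shows that (i) implies (ii). Conversely, fix $m$ and~$r$. Consider the minimal functions in $\PL_n$ for which $C_m$ omits at most $r$ points of $[0,1]$ and which have no nonzero piecewise linear perturbation with at most $r$ pieces. By Lemma~\ref{lem:standard} they are extreme, and every covered function in $\EX_n$ is among them for some $m$ and~$r$. By the Tarski--Seidenberg theorem they form a semialgebraic set defined over~$\Q$, and the algebraic points are dense in such a set.
\end{proof}

\begin{corollary}
Let $Z\subsetneq\R^k$ be an algebraic set defined over~$\Q$, and let $z\in Z$. For some~$n$, there is an open subset of $\EX_n$ that is homeomorphic, by rational maps over~$\Q$, to the product of a neighborhood of $z$ in $Z$ with an open box.
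\end{corollary}

\begin{proof}
Translate by a rational vector so that $1<z_1<\dots<z_k$. Let $p$ be the sum of the squares of integer polynomials defining~$Z$, and let $\Omega$ be a small ball around~$z$.
\end{proof}

For a single rational function, extremality is decidable \cite{BHK}. Finding a rational function to test is a different matter.

\begin{corollary}\label{cor:h10}
Deciding whether an integer polynomial has a rational zero reduces to the following problem. Given $n$ and a system of rational linear equations and strict inequalities in the data, decide whether some function in $\EX_n$ with rational data satisfies the system.
\end{corollary}

\begin{proof}
Let $h$ be a nonzero integer polynomial in $k-1$ variables, and let $H$ be its homogenization, with the new variable last. Put $p(t)=H(t_1-3,\dots,t_k-3k)$ and
\[
\Omega=\prod_{j<k}(3j-1,3j+1)\times(3k,3k+1).
\]
Then $h$ has a rational zero if and only if $p$ has one in~$\Omega$. The description of $U_0$ is computable from~$p$, since the integers of Lemma~\ref{lem:sites} can be found by search. In the stretched coordinates, add to it the conditions $s^\pm=\pm1$, $s_0=0$, $\lambda_3>\lambda_1$, and $t\in\Omega$. The last one amounts to rational bounds on the slopes $s_j=(t_j-1)/(t_j+1)$, so all conditions are linear in the data.

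By Proposition~\ref{prop:extreme} and Lemma~\ref{lem:solve}, a rational extreme solution yields a rational zero of $p$ in~$\Omega$. Conversely, such a zero $t$ yields the solution $\Phi(t,y)$, where $y$ is obtained from $y^0$ by a small rational increase of~$\lambda_3$.
\end{proof}

According to the recent preprint \cite{H10}, no algorithm decides whether an integer polynomial has a rational zero. Granted that result, the problem of Corollary~\ref{cor:h10} is undecidable.

Our proof relies on the number of pieces being fixed. One small additional step in the floor of a site $J$ would uncouple its two equations.

\begin{openquestion}
Is every covered extreme function a uniform limit of rational extreme functions with a bounded, though possibly larger, number of pieces?
\end{openquestion}

\begin{thebibliography}{99}

\bibitem{BCDP} A.~Basu, M.~Conforti, M.~Di~Summa, and J.~Paat, \emph{Extreme functions with an arbitrary number of slopes}, Math. Program. \textbf{172} (2018), 303--327.

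\bibitem{BHK} A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case}, Math. Oper. Res. \textbf{40} (2015), 105--129.

\bibitem{survey} A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Light on the infinite group relaxation I, II}, 4OR \textbf{14} (2016), 1--40, 107--131; arXiv:1410.8584.

\bibitem{BHM} A.~Basu, R.~Hildebrand, and M.~Molinaro, \emph{Minimal cut-generating functions are nearly extreme}, Math. Program. \textbf{172} (2018), 329--349.

\bibitem{DRLM} S.~S. Dey, J.-P.~P. Richard, Y.~Li, and L.~A. Miller, \emph{On the extreme inequalities of infinite group problems}, Math. Program. \textbf{121} (2010), 145--170.

\bibitem{GJ} R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions related to corner polyhedra I, II}, Math. Program. \textbf{3} (1972), 23--85, 359--389.

\bibitem{Gruenbaum} B.~Gr\"unbaum, \emph{Convex polytopes}, 2nd ed., Springer, 2003.

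\bibitem{Hoffman} A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{KZ} M.~K\"oppe and Y.~Zhou, \emph{An electronic compendium of extreme functions for the Gomory--Johnson infinite group problem}, Oper. Res. Lett. \textbf{43} (2015), 438--444.

\bibitem{KZparam} M.~K\"oppe and Y.~Zhou, \emph{Toward computer-assisted discovery and automated proofs of cutting plane theorems}, arXiv:1604.03649, 2016.

\bibitem{KZfacets} M.~K\"oppe and Y.~Zhou, \emph{Facets, weak facets, and extreme functions of the Gomory--Johnson infinite group problem}, arXiv:1911.06199, 2019.

\bibitem{Mnev} N.~E. Mn\"ev, \emph{The universality theorems on the classification problem of configuration varieties and convex polytopes varieties}, Topology and Geometry -- Rohlin Seminar, Lecture Notes in Math., vol.~1346, Springer, 1988, 527--543.

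\bibitem{H10} OpenAI, \emph{Hilbert's tenth problem over the rational numbers}, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{RG} J.~Richter-Gebert, \emph{Realization spaces of polytopes}, Lecture Notes in Math., vol.~1643, Springer, 1996.

\end{thebibliography}

\end{document}
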